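# Undecidable Stability under Saturated Feedback Linearization: A Tilt Vehicle Programmed by Exactly Timed Periodic Gaits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen, Ma and Tsuchiya [1] steer a two-rotor tilt vehicle along a straight line by feedback linearization. The yaw follows a periodic gait, and negative rotor commands are clipped at zero. We show that no algorithm decides which periodic gaits make this loop stable in their sense, that is, bounded for small initial errors. Fix any positive PD gains and any recursively enumerable set $H$. We construct two finite step sequences $G_0,G_1$, with yaw angles $-\pi/3$, $\pi/8$ and $\pi/3$, and consider the periodic gait $G_0^{\,n+1}G_1$. All sufficiently small initial errors stay bounded if $n\notin H$, and all of them diverge exponentially if $n\in H$. The model is that of [1], with instantaneous yaw changes and no upper thrust limit. The step durations are exact real numbers. They do not depend on $n$, and they are computable for the gains of [1].

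**Keywords**
Feedback linearization, Saturation, Gait plan, Stability, Undecidability

## 1. Introduction

Feedback linearization makes the tracking error of a tilt vehicle independent of its gait, as long as no rotor saturates. Once a command is clipped, the gait matters. In [1], Shen, Ma and Tsuchiya study two penguin-inspired gaits, with yaw $\pm\pi/8$ and $\pm\pi/3$. The second one saturates, and they bound its error by a partly numerical Lyapunov argument. Their notion of stability for the error state $Z$ is

$$\exists\,\delta,\epsilon>0:\qquad |Z(0)|<\delta\ \Longrightarrow\ |Z(t)|<\epsilon\quad\text{for all }t\ge0. \tag{1}$$

They observe that stability depends on the gains and on the gait, and they call for a more general proof. What a gait planner needs is a test that decides (1) for a proposed gait. This looks attainable, since the loop has four states and saturated double integrators with a fixed actuator are well understood [2,3].

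We prove that no such test exists. With the vehicle, controller and reference of [1], and three of its yaw angles, the timing of the steps alone makes the loop simulate any Turing machine. The error diverges exactly when the machine halts. This holds for every choice of positive gains.

Stability is known to be undecidable for discrete-time saturated linear systems [4], linear predictive control [5], polynomial vector fields [6], and continuous-time linear systems under arbitrary switching [7]. Those results concern other stability notions, and their reductions are free to build the system. Turing machines have also been simulated by planar maps [8,9], piecewise constant vector fields [10], analytic differential equations [11] and billiards [12]. There too, the map, field or table is designed for the purpose.

Here the three vector fields are given in advance, and only an open-loop switching signal can be chosen. The fields are globally Lipschitz and piecewise affine, a class which [13] reports as not covered by the established simulations. To our knowledge, undecidability has not previously been shown for a prescribed saturated tracking loop.

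We use several ideas of others. Coding two stacks by a point of the plane comes from [8,9]. Making a computation injective by recording its history is due to Bennett [14]. The semigroup and chattering arguments are standard in geometric control [15,16]. Steering several points with one input, in particular across a ReLU threshold, is studied in [17,18].

Two ingredients are new. First, one gait can apply independently prescribed affine maps to several separated sets of small errors, exactly, up to a common scale factor. Second, the same gait can turn the halting state into a runaway without disturbing the other states.

Section 2 recalls the vehicle. Section 3 gives the controller and the gaits, and states the theorem. Section 4 builds gaits that act alike on all small errors, and Section 5 builds gaits that tell errors apart. Section 6 proves the theorem. Section 7 discusses its consequences and limits.

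## 2. Dynamics of the Tilt Vehicle

The vehicle moves in a plane. Its two rotors make angles $\pm\pi/6$ with the yaw direction $\Lambda$. The model of [1] reads

$$\begin{bmatrix}\ddot x\\ \ddot y\end{bmatrix}=\frac Km\left(\omega_1^2\,n_+(\Lambda)+\omega_2^2\,n_-(\Lambda)\right),\qquad n_\pm(\Lambda)=\begin{bmatrix}\cos(\Lambda\pm\pi/6)\\ \sin(\Lambda\pm\pi/6)\end{bmatrix}, \tag{2}$$

where $m$ is the mass and $K$ is the thrust coefficient.

## 3. Reference, Controller and Gait Plan

### 3.1. Control Law with Saturation

The reference is $x_r=t^2/2$, $y_r=0$, and the error is $e=(e_x,e_y)=(x_r-x,\ y_r-y)$. The desired acceleration is

$$d=(d_x,d_y)=\left(1+K_{X_1}\dot e_x+K_{X_2}e_x,\ \ K_{Y_1}\dot e_y+K_{Y_2}e_y\right).$$

The four gains are arbitrary positive numbers. In [1] they are $12,6,9,18$.

The controller solves (2) for $\omega_1^2,\omega_2^2$ and replaces negative values by zero. Writing $d=c_+n_++c_-n_-$, we obtain the closed loop

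$$\ddot e=(1,0)-P_\Lambda(d),\qquad P_\Lambda(d)=\max(c_+,0)\,n_++\max(c_-,0)\,n_-. \tag{3}$$

For each $\Lambda$ this system is globally Lipschitz.

Put $K_1=K_{Y_1}$, $K_2=K_{Y_2}$ and $\tau=K_1/K_2$. We use the linear coordinates

$$Z=(\chi,z),\qquad \chi=(e_x,\dot e_x),\qquad z=(w,v)=\sqrt3\,(\dot e_y,\ d_y).$$

### 3.2. Gait Plan

We use three postures: $\mathsf L$ ($\Lambda=\pi/3$), $\mathsf R$ ($\Lambda=-\pi/3$) and $\mathsf S$ ($\Lambda=\pi/8$). A *step* holds one posture for a positive time. A *stride* is a finite sequence of steps. A periodic gait repeats a stride forever.

**Theorem 1**

Fix any positive gains and any recursively enumerable set $H\subset\{0,1,2,\dots\}$. There are strides $G_0,G_1$ and constants $\delta,\epsilon>0$ with the following properties. Let $\Lambda_n$ be the periodic gait whose period consists of $n+1$ copies of $G_0$ followed by $G_1$.

1. If $n\notin H$, every solution of (3) under $\Lambda_n$ with $|Z(0)|<\delta$ satisfies $|Z(t)|<\epsilon$ for all $t\ge0$.
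2. If $n\in H$, then along every such solution $e_x$ and $\dot e_x$ tend to $-\infty$ exponentially fast.
3. For the gains of [1], the step durations of each stride form a nonsingular solution of a square system of polynomial equations, with rational coefficients, in the unknowns $t_j$ and $\exp(-3t_j)$. In particular, they are computable.

Taking $H$ undecidable shows that (1) is undecidable for the gaits $\Lambda_n$. Part 3 shows that the durations have a finite description, so the answers are not hidden in arbitrary real constants.

### 3.3. Error Dynamics

Let $A_X$ be the Hurwitz matrix of $\ddot e_x=-K_{X_1}\dot e_x-K_{X_2}e_x$, and define

$$A=\begin{bmatrix}0&0\\K_2&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\K_1\end{bmatrix},\qquad \ell=\begin{bmatrix}0&1\end{bmatrix},\qquad A_g=A-g\,b\ell .$$

The vectors $b$ and $Ab$ are independent. The characteristic polynomial of $A_g$ is $s^2+gK_1s+gK_2$.

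**Lemma 1 (Three Postures)**

Suppose that $d_x>0$. In posture $\mathsf S$, suppose also that $-d_x/5<v<2d_x$. Then $\dot\chi=A_X\chi$ and

$$\dot z=Az+Fb,\qquad F=\begin{cases}-\max(v,d_x)&\text{in }\mathsf L,\\ \max(-v,d_x)&\text{in }\mathsf R,\\ -v&\text{in }\mathsf S.\end{cases} \tag{4}$$

Moreover, at every state and in all three postures,

$$\ddot e_x\le1. \tag{5}$$

**Proof**

Here $F=\sqrt3\,\ddot e_y$. In $\mathsf L$ we have $n_+=(0,1)$ and $n_-=(\sqrt3/2,1/2)$. Hence $c_-=2d_x/\sqrt3$ and $c_+=d_y-d_x/\sqrt3$, so $P_\Lambda(d)=(d_x,\max(d_y,d_x/\sqrt3))$. Posture $\mathsf R$ is the mirror image.

In $\mathsf S$ the rotors point at the angles $-\pi/24$ and $7\pi/24$. Since $\sqrt3\tan(\pi/24)>1/5$ and $\sqrt3\tan(7\pi/24)>2$, nothing is clipped and $P_\Lambda(d)=d$.

No rotor direction has a negative $x$-component, which gives (5). ∎

We call (4) with $d_x=1$ the *planar system*. It describes the motion on the plane $\chi=0$.

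## 4. Gaits with a Common Saturation Pattern

### 4.1. Mixed Gaits

A *mixed gait* is a finite sequence of pieces. On each piece, the vector field is a fixed convex combination of the three fields (3), with weights $\lambda_{\mathsf L},\lambda_{\mathsf S},\lambda_{\mathsf R}$. The *share* of a posture in a piece is its weight times the duration of the piece. Mixed gaits are only a tool, and Lemma 5 will replace them by strides.

A mixed gait is *clean* on a compact convex set $C\subset\mathbb R^2$ if all planar solutions from $C$ satisfy the following on the closed time interval of each piece:

$$v\ne1\ \text{ if }\lambda_{\mathsf L}>0,\qquad v>-1\ \text{ if }\lambda_{\mathsf R}>0,\qquad -\tfrac15<v<2\ \text{ if }\lambda_{\mathsf S}>0. \tag{6}$$

These conditions are open. By connectedness, each posture in a piece uses a single affine branch of (4). Thus a clean mixed gait of duration $T$ acts near $\{0\}\times C\subset\mathbb R^4$ as

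$$(\chi,z)\mapsto\left(e^{TA_X}\chi,\ f(z)+J\chi\right). \tag{7}$$

Here $J$ is a matrix, and $f$ belongs to the group $\mathcal A$ of orientation-preserving affine maps of the plane. We write $Df$ for the linear part of $f$.

A *loop* is a mixed gait that is clean on $\{0\}$ and returns $0$ to $0$. Near $0$ it acts on the plane by a matrix.

**Lemma 2 (Connections)**

There are mixed gaits, each clean at its starting point, that steer $(0,0)$ to $(0,1)$, $(0,1)$ to $(0,0)$, and $(-\tau,0)$ to $(0,0)$. The last one uses only $\mathsf L$ and $\mathsf R$.

**Proof**

Every point $(0,X)$ with $0\le X\le1$ is a clean equilibrium of a mixture of two postures. For $X\le1/2$, take $\lambda_{\mathsf L}=\lambda_{\mathsf R}=1/2$. For $X>1/2$, take $\lambda_{\mathsf S}=1/(1+X)$ and $\lambda_{\mathsf R}=X/(1+X)$.

With the weight as input, the linearization is $\dot\zeta=A_g\zeta+ub$ for some $g$, and it is controllable. Apply the implicit function theorem to two short consecutive pieces. It shows that any point near the equilibrium can be steered cleanly to any other such point. Covering the segment by finitely many such neighborhoods gives the first two connections.

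From $(-\tau,0)$, the input $F=\exp(-t/\tau)$ gives $v\equiv0$ and $w\to0$. In the strip $|v|<1$, mixtures of $\mathsf L$ and $\mathsf R$ produce every constant $F\in[-1,1]$. A piecewise constant approximation therefore brings the state as near to $0$ as we wish. Local controllability completes the connection. ∎

### 4.2. Glides

A *glide* is the flow, for a time $t>0$, of

$$\dot\zeta=A_g\zeta+ub,\qquad 0\le g<1,\quad u\in\mathbb R. \tag{8}$$

Put $z=\sigma\zeta$. On any bounded set of $\zeta$, and for small $\sigma>0$, the glide is realized cleanly by

$$\lambda_{\mathsf S}=g,\qquad \lambda_{\mathsf R}=\tfrac12(1-g+\sigma u),\qquad \lambda_{\mathsf L}=\tfrac12(1-g-\sigma u). \tag{9}$$

A glide with $u=0$ is a loop with matrix $e^{tA_g}$.

Let $\mathcal S$ be the semigroup of products of these matrices. Let $\mathcal S_0\subset\mathcal S$ consist of the products at which the map from the times to $GL_2^+(\mathbb R)$ is a submersion. Then $\mathcal S_0$ is open, and it is preserved by multiplication by $\mathcal S$ on either side. Determinants are at most $1$ on $\mathcal S$, hence less than $1$ on $\mathcal S_0$.

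**Lemma 3 (Every Affine Map up to Scale)**

For every $M\in GL_2^+(\mathbb R)$ there is $\rho\in(0,1)$ with $\rho M\in\mathcal S_0$. For every $h\in\mathcal A$, some sequence of glides acts as $\rho h$ with $\rho>0$, and the map from its parameters $(t,u)$ to $\mathcal A$ is a submersion there.

**Proof**

Fix a small $g>0$, so that $A_g$ has nonreal eigenvalues. The only eigenline of $A$ is real, so $A$ and $A_g$ have no common complex eigenvector. By Lie's theorem, the Lie algebra they generate is not solvable, and so it contains $\mathfrak{sl}_2$. Since $\operatorname{tr}A_g\neq0$, it equals $\mathfrak{gl}_2$.

We use Krener's theorem [15]. For a bracket-generating family of smooth vector fields and a given initial point, some composition of their flows, with positive times, is a submersion as a function of those times. Hence $\mathcal S_0$ contains a matrix $M_0$.

The matrix $e^{tA_g}$ is a negative scalar after half a turn and a positive scalar after a full turn. Thus $e^{tA_g}M_0$ has trace zero for some $t>0$. Its fourth power is a scalar $\rho_0I\in\mathcal S_0$ with $0<\rho_0<1$. So $\rho_0\,\mathcal U\subset\mathcal S_0$ for a neighborhood $\mathcal U$ of $I$. Every element of the connected group $GL_2^+(\mathbb R)$ is a product of elements of $\mathcal U$, which proves the first claim.

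Two glides with $g=0$ and $t=1$ act as

$$\zeta\mapsto e^{2A}\zeta+u_1\left(b+\tfrac32Ab\right)+u_2\left(b+\tfrac12Ab\right).$$

The two vectors in parentheses are independent. Preceding these glides by $\rho\,e^{-2A}Dh\in\mathcal S_0$ proves the second claim. ∎

Every loop in $\mathcal S_0$ loses area. The next lemma puts the whole loss on the second coordinate.

**Lemma 4 (Rescaling)**

There are $r_0,\mu_0\in(0,1)$ and $T_0>0$ with the following property. Suppose that

$$0<s,s'\le r_0,\qquad 0<\mu\le\mu_0^{\,1+|\log_2(s'/s)|}.$$

Then some loop of duration at most $T_0|\log\mu|$ is clean on $[-s,s]\times[-r_0,r_0]$ and has matrix $\operatorname{diag}(s'/s,\ \mu)$.

**Proof**

Let $\mathcal D$ be the set of $(\log\lambda,\log\mu)$ with $\lambda,\mu>0$ and $\operatorname{diag}(\lambda,\mu)\in\mathcal S_0$. It is an open additive semigroup, on which the sum of the coordinates is negative. Because $\rho_0I\in\mathcal S_0$, it has a point with negative first coordinate.

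It also has a point with positive first coordinate. By Lemma 3, choose $M\in\mathcal S_0$ with $\operatorname{tr}(AM)>0$. As $t\to\infty$, the matrix $M_*=e^{tA}M=(I+tA)M$ has constant determinant and its trace tends to $+\infty$. For large $t$ it has distinct positive eigenvalues, the larger one exceeding $1$. Let $P\in GL_2^+(\mathbb R)$ diagonalize it, with the larger eigenvalue first. Lemma 3 gives $\rho_1,\rho_2$ such that $(\rho_1P^{-1})M_*^j(\rho_2P)\in\mathcal S_0$ for all $j\ge1$. A large $j$ gives the required point.

Perturb these two points so that their first coordinates are rational. A positive integer combination of them is then $(0,-a)$ with $a>0$. The set $\mathcal D$ contains a disc about this point, and all positive integer multiples of that disc. Hence, for some $\mu_0\in(0,1)$,

$$\operatorname{diag}(\lambda,\mu)\in\mathcal S_0\qquad\text{for }\ \tfrac12\le\lambda\le2,\quad \mu_0^2\le\mu\le\mu_0. \tag{10}$$

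By compactness and the submersion property, these matrices are realized by loops of uniformly bounded duration. Since $\|A_g\|$ is bounded, all these loops are clean on one square $[-r_0,r_0]^2$.

Given $s,s',\mu$, put $j=\lfloor\log\mu/\log\mu_0\rfloor$. Then $j\ge\max(1,|\log_2(s'/s)|)$, and the $j$-th root of $\operatorname{diag}(s'/s,\mu)$ lies in the range (10). Repeat its loop $j$ times. Each repetition starts inside the square. ∎

## 5. Gaits with Different Saturation Patterns

### 5.1. Gates

Let $M_1,M_2$ be the linear parts of the first two connections in Lemma 2. A *gate* travels to $(0,1)$, holds $\lambda_{\mathsf L}=\lambda_{\mathsf R}=1/2$ for a time $t\ge0$, and travels back. At scale $\sigma$, it applies $M_1$, then the time-$t$ flow $E_t$ of

$$\dot\zeta=A\zeta-\tfrac12\max(\ell\zeta,0)\,b, \tag{11}$$

and then $M_2$.

A *word* is a finite sequence of glides and gates. It is *admissible* on compact convex sets $C_1,\dots,C_N$ if $\ell\zeta\neq0$ throughout every hold (11), for all starting points in these sets. It then acts on them by a tuple in $\mathcal A^N$, which depends analytically on its parameters. For small $\sigma$, the corresponding mixed gait is clean on each $\sigma C_i$.

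An admissible word is *regular* if its tuple is a submersive function of the numbers $u$ and the positive times $t$. We call finitely many sets *separated* if some linear function has pairwise disjoint ranges on them.

**Proposition 1 (Independent Affine Maps)**

Let $C_1,\dots,C_N$ be compact convex sets with nonempty interior, and let $f_1,\dots,f_N\in\mathcal A$. Suppose that the sets $C_i$ are separated, and so are the sets $f_i(C_i)$. Then, for some $\rho>0$, a regular admissible word acts on each $C_i$ as $\rho f_i$.

**Proof**

Call a tuple *attainable* on given sets if a regular admissible word realizes it up to a common positive factor. Attainable tuples can be composed. Indeed, (11) is positively homogeneous, so it suffices to multiply every $u$ in the second word by the factor of the first.

$1°$ *All infinitesimal changes are available.*

Let $C_1',\dots,C_N'$ be separated compact convex sets, numbered in the order of their ranges. Consider an admissible word that acts on all of them as $\rho\cdot\mathrm{id}$. Vary its parameters along a ray on which the times stay nonnegative. The initial derivative of the action, divided by $\rho$, lies in $\mathfrak a^N$. Here $\mathfrak a$ is the six-dimensional space of all affine maps $\mathbb R^2\to\mathbb R^2$.

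Let $\mathcal K$ be the set of these derivatives. Composing words adds their derivatives, so $\mathcal K$ is a convex cone. By Lemma 3 it contains every diagonal vector $(X,\dots,X)$. We show that $\mathcal K=\mathfrak a^N$.

Let $\psi$ be an affine function without zeros on the $C_i'$, and let $\nu$ be a vector with $D\psi\,\nu>0$. Scale $\nu$ so that $D\psi\,\nu=K_1=\ell b$. There is $h\in\mathcal A$ with

$$\ell h=\psi,\qquad Dh\,\nu=b.$$

These conditions leave the map $\ker D\psi\to\ker\ell$ free, and we choose its sign to preserve orientation.

Use glides acting as $\rho_1M_1^{-1}h$, then a gate, then glides acting as $\rho_2(\rho_1M_2h)^{-1}$. This word acts as $\rho_2\,h^{-1}E_th$, and it is admissible for small $t\ge0$. Differentiate at $t=0$ and remove the diagonal term $(Dh)^{-1}Ah$. This shows that $\mathcal K$ contains the tuple of restrictions of $-\max(\psi,0)\,\nu$ to the $C_i'$.

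The pair $(-\psi,-\nu)$ gives $\max(-\psi,0)\,\nu$ in the same way. Adding the diagonal term $\psi\nu$ gives $+\max(\psi,0)\,\nu$. So both signs occur.

Fix $j<N$. The pairs $(\psi,\nu)$ with $\psi>0$ on the first $j$ sets, $\psi<0$ on the others, and $D\psi\,\nu>0$ form a nonempty open set. Their products $\psi\nu$ therefore span $\mathfrak a$. Thus $\mathcal K$ contains $(X,\dots,X,0,\dots,0)$, with $j$ copies of any $X\in\mathfrak a$. It follows that $\mathcal K=\mathfrak a^N$.

$2°$ *All small changes are attainable.*

Take a basis $Y_1,\dots,Y_{6N}$ of $\mathfrak a^N$ and put $Y_0=-\sum_{j\ge1} Y_j$. Realize each $Y_j$ by a family of words with a parameter $p_j\ge0$, and compose these families. The normalized action $\Psi(p)$ extends analytically to a neighborhood of $p=0$, and $\Psi(0)$ is the identity tuple.

The derivative $D\Psi(0)$ is onto, and its kernel is spanned by $(1,\dots,1)$. By the implicit function theorem, $\Psi(p)$ is the identity for some arbitrarily small $p$ with all entries positive. This gives a regular admissible word. By openness, every tuple near the identity is attainable on all sets near the $C_i'$.

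$3°$ *Passage to $f$.*

Let $\mathcal F$ be the set of tuples $(h_i)\in\mathcal A^N$ for which the sets $h_i(C_i)$ are separated. We join the identity to $(f_i)$ inside $\mathcal F$.

Choose points $c_i\in C_i$. Join $c_i$ to $f_i(c_i)$ by paths $\gamma_i(t)$ that are distinct at each time, which is possible in the plane. Join $I$ to $Df_i$ by paths $U_i(t)$ in $GL_2^+(\mathbb R)$. By compactness, for a small $s>0$ the tuples

$$\zeta\mapsto\gamma_i(t)+s\,U_i(t)(\zeta-c_i)$$

lie in $\mathcal F$ for all $t$. At the two ends, let $s$ increase to $1$. The images remain inside $C_i$ and $f_i(C_i)$ respectively, so they remain separated.

By $2°$, each point of this path has a neighborhood in which any tuple can be changed to any other by an attainable tuple. Finitely many such changes lead from the identity to $(f_i)$. ∎

### 5.2. From Mixed Gaits to Strides

**Lemma 5 (Exact Chattering)**

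Let a mixed gait be clean on compact convex sets $C_1,\dots,C_N$. Suppose that its tuple in $\mathcal A^N$ is a submersive function of its positive shares. Then, for every $\eta>0$, its pieces can be replaced by sequences of steps so that the following hold.

1. The resulting stride is clean on the $C_i$ and has exactly the same tuple.
2. For every block of consecutive pieces, the duration changes by at most $\eta$, and the flow map changes by at most $\eta(1+|Z|)$ at every $Z\in\mathbb R^4$.
3. If the gains are those of [1] and the tuple has rational coefficients, the durations are as in part 3 of Theorem 1.

**Proof**

Replace each piece by $j$ rounds. In each round, every posture is held for $1/j$ of its share. The fields are globally Lipschitz, so one round differs from the mixed flow by $O(j^{-2})(1+|Z|)$. By Gronwall's inequality, the total difference is $O(j^{-1})(1+|Z|)$, also at intermediate times. Changing the shares by $\Delta$ adds $O(|\Delta|)(1+|Z|)$. For large $j$ and small $\Delta$, this gives part 2 and cleanliness, with the same affine branches.

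Write those branches as $3\times3$ matrices $X_{\mathsf L},X_{\mathsf S},X_{\mathsf R}$. For a piece with shares $s_{\mathsf L},s_{\mathsf S},s_{\mathsf R}$, the Lie product formula gives

$$\left(e^{s_{\mathsf R}X_{\mathsf R}/j}\,e^{s_{\mathsf S}X_{\mathsf S}/j}\,e^{s_{\mathsf L}X_{\mathsf L}/j}\right)^j\ \longrightarrow\ e^{s_{\mathsf L}X_{\mathsf L}+s_{\mathsf S}X_{\mathsf S}+s_{\mathsf R}X_{\mathsf R}}.$$

The convergence is locally uniform for complex shares, so the derivatives converge too. Select $6N$ shares with a nonsingular Jacobian. For large $j$, the inverse function theorem gives a correction of these shares that restores the tuple exactly. The correction tends to zero as $j\to\infty$.

Now move the other shares to nearby rational values and solve again. For the gains of [1], the branches are $F=\pm1$ and $F=-v$, and $A_1$ has eigenvalues $-3,-6$. The coefficients of the map of a step of duration $t$ are thus rational polynomials in $t$ and $\exp(-3t)$. Take the $6N$ equations for the tuple, the equations fixing the other shares, and the equalities between repeated steps. Together they form the required nonsingular system. Newton's method, started at a close rational point, computes its solution. ∎

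## 6. Proof of Theorem 1

We first construct the two loops that produce divergence.

**Lemma 6 (Runaway Loop)**

There are a loop $W$ with matrix $\rho_WI$, where $0<\rho_W<1$, and constants $c\in(0,1)$, $\kappa_0\ge1$ with the following property. From every initial state $Z\in\mathbb R^4$ with $|Z|\ge\kappa_0$, the loop $W$ decreases $\dot e_x$ by at least $2c|Z|$.

**Proof**

Choose $h>0$ with $K_2h^2/5>2K_1h+8$. The loop travels to $(0,1)$, holds $\lambda_{\mathsf S}=\lambda_{\mathsf R}=1/2$ for the time $2h$, and travels back. It ends with a loop from Lemma 3 that makes the total matrix a scalar in $(0,1)$.

Compare the hold with the positively homogeneous system

$$\ddot e=-\tfrac12\left(P_{\pi/8}+P_{-\pi/3}\right)(d^0),\qquad d^0=d-(1,0). \tag{12}$$

In (12) we have $\ddot e_x\le0$. We claim that $\ddot e_x\equiv0$ on $[0,2h]$ only for the zero solution.

Suppose that $\ddot e_x\equiv0$. Both rotors of $\mathsf S$ have positive $x$-components, so both are off, and $-d^0$ lies in their cone. Thus $p=-d^0_x$ is nonnegative and affine in time, and

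$$-p\tan(7\pi/24)\le d_y\le p\tan(\pi/24).$$

Only the rotor of $\mathsf R$ with direction $(0,-1)$ acts, and it gives $\ddot e_y=\frac12(p/\sqrt3-d_y)$. Consequently

$$|d_y|\le2p,\qquad p/5\le\ddot e_y\le p.$$

Since $p$ is affine,

$$\begin{aligned}8p(h)&\ge d_y(2h)-2d_y(h)+d_y(0)\\&=K_2\int_0^{2h}(h-|t-h|)\,\ddot e_y\,dt+K_1\left(\int_h^{2h}\ddot e_y\,dt-\int_0^h\ddot e_y\,dt\right)\\&\ge\left(K_2h^2/5-2K_1h\right)p(h).\end{aligned}$$

Hence $p(h)=0$, and so $p\equiv0$. Then $d^0\equiv0$ and $\ddot e\equiv0$, which force $\dot e\equiv e\equiv0$. This proves the claim.

By homogeneity and compactness of the unit sphere, (12) decreases $\dot e_x$ over $[0,2h]$ by at least a fixed positive multiple of the initial norm. The field of the true hold differs from (12) by a bounded amount, so their endpoints also differ by a bounded amount.

The first connection is a bi-Lipschitz map of $\mathbb R^4$. By (5), the parts of $W$ outside the hold increase $\dot e_x$ by at most their duration. The total decrease is therefore at least $c'|Z|-C'$ with $c'>0$, and the lemma follows. ∎

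Fix $r=\min(r_0,\tau,1/2)$ and define the *exit rectangle*

$$E=[-r,-r/2]\times[-r,r].$$

**Lemma 7 (Launch Loop)**

There is a loop $V$, using only $\mathsf L$ and $\mathsf R$, that sends every point of $\{0\}\times E$ to a state with $\chi=0$ and $|z|\ge\kappa_0/c$.

**Proof**

By Lemma 1, the postures $\mathsf L$ and $\mathsf R$ preserve the whole plane $\chi=0$. In posture $\mathsf R$ with $v>-1$, we have $\dot w=1$, and

$$\Phi=v-\tfrac12K_2(w+\tau)^2$$

is constant. Let $T$ be large.

$1°$ *The solution from $0$.*

Hold $\mathsf R$ for the time $T$, reaching $(T,\ \frac12K_2T^2+K_1T)$. Then hold $\mathsf L$ for the time $2s/(K_2T)$, where $0\le s\le3$. In this step $v>1$ and $\dot z=A_1z$, so it ends with

$$w=(1-s)T+O(1),\qquad v=\tfrac12K_2T^2+O(T).$$

By continuity, some $s=2+O(1/T)$ gives $\Phi=0$. Hold $\mathsf R$ again, for a time $T+O(1)$, until the state is $(-\tau,0)$. On the way $v\ge0$. The third connection of Lemma 2 closes the loop.

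$2°$ *A solution from $(w_0,v_0)\in E$.*

In the first step,

$$v=v_0+K_2(w_0+\tau)t+\tfrac12K_2t^2\ge-\tfrac12 .$$

After that step, the difference from the solution in $1°$ is $(w_0,\ K_2Tw_0+v_0)$. After the second step it is

$$\left(-3w_0+O(1/T),\ \ K_2Tw_0+O(1)\right).$$

At time $t$ of the third step, the difference in $v$ is $K_2w_0(T-3t)+O(1)$, as long as $v>-1$. This condition holds throughout. For $t\le T/2$, the solution in $1°$ has $v$ of order $T^2$. For $t\ge T/2$, the difference is positive.

The third step thus ends with $v=2K_2|w_0|T+O(1)$, which tends to infinity uniformly on $E$. The last connection is a fixed homeomorphism of the plane, so a large $T$ suffices. ∎

**The Machine**

Take a Turing machine with one two-sided tape, whose head moves by $\pm1$ at each step. Its tape alphabet $\Gamma$ contains the blank $\square$ and the symbol $1$. Started in a non-halting state $q_0$ at the left end of $1^n$, it halts exactly when $n\in H$.

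Let $\Sigma$ consist of the following symbols:

- the symbols of $\Gamma$;
- two fillers $\circ$ and $\bullet$, and an end marker $\bot$;
- the symbols $\mathsf{in}$ and $\mathsf{halt}$;
- the pairs $(q,\varsigma)$, where $q$ is a non-halting state and $\varsigma=\pm1$.

For a halting state $q$, the notation $(q,\varsigma)$ means $\mathsf{halt}$.

A *configuration* is a pair of finite strings over $\Sigma$. A configuration $(\pi\mathbf x,\mathbf y)$ is rewritten according to its prefix $\pi$, as in the following table. In the last two rows, the machine in state $q$ reads $a\in\Gamma$, writes $a'$, enters $q'$ and moves by $\varsigma'$.

| Prefix $\pi$ | New configuration |
|---|---|
| $\circ$ | $(\mathsf{in}\,\bot\,\mathbf x,\ \bot\,\mathbf y)$ |
| $\mathsf{in}$, for $G_0$ | $(\mathsf{in}\,1\,\mathbf x,\ \mathbf y)$ |
| $\mathsf{in}$, for $G_1$ | $((q_0,+1)\,\mathbf x,\ \mathbf y)$ |
| $(q,\varsigma)\,\circ$ or $(q,\varsigma)\,\bullet$ | $((q,\varsigma)\,\mathbf x,\ \mathbf y)$ |
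| $(q,\varsigma)\,\bot$ | $((q,\varsigma)\,\square\,\bot\,\mathbf x,\ \mathbf y)$ |
| $(q,\varsigma)\,a$ with $\varsigma'=\varsigma$ | $((q',\varsigma')\,\mathbf x,\ a'\mathbf y)$ |
| $(q,\varsigma)\,a$ with $\varsigma'=-\varsigma$ | $((q',\varsigma')\,\mathbf y,\ a'\mathbf x)$ |

**Lemma 8 (Fillers Are Harmless)**

Start from $(\circ,\text{empty string})$ and apply one rule for each copy of $G_0$ or $G_1$ in $\Lambda_n$. After each rule, put any finite string of fillers in front of the second string. If $n\in H$, the first string eventually begins with $\mathsf{halt}$. If $n\notin H$, a rule applies forever.

**Proof**

Ignore the fillers for the moment. After $n+2$ rules, the configuration is $((q_0,+1)1^n\bot,\ \bot)$.

From then on, the first string lists the symbol $(q,\varsigma)$, the scanned cell, and the cells beyond it in direction $\varsigma$. The second string lists the cells on the other side, nearest first. Both end with $\bot$, and all unlisted cells are blank. The last two rows perform one machine step and preserve this description. The row for $\bot$ lists one more blank.

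Between two machine steps, no filler is added to the first string. The fillers that precede the scanned cell are deleted one at a time. So each machine step occurs after finitely many rules. ∎

**Coding in the Plane**

Number the symbols by $\iota:\Sigma\to\{0,\dots,|\Sigma|-1\}$ with $\iota(\circ)=0$, and put $B=3|\Sigma|$. Define

$$\varphi_a(\xi)=\frac{3\iota(a)-\xi}{B},\qquad \varphi_{a_1\cdots a_j}=\varphi_{a_1}\cdots\varphi_{a_j},\qquad I_{\mathbf x}=\varphi_{\mathbf x}([-1,1]),$$

where the product denotes composition. The intervals $I_a$ are disjoint and lie in $[-1,1]$. Hence two strings have disjoint intervals unless one is a prefix of the other. The configuration $(\mathbf x,\mathbf y)$ is coded by the rectangle $I_{\mathbf x}\times I_{\mathbf y}$ inside $Q=[-1,1]^2$.

List the prefixes in the table as $\pi_1,\dots,\pi_N$, and put $C_i=I_{\pi_i}\times[-1,1]$. Let rule $i$ also put the tag $\bullet^{n_i}\circ$ in front of the second string. Its result is then $(\alpha\mathbf x,\beta\mathbf y)$ or $(\alpha\mathbf y,\beta\mathbf x)$, for fixed strings $\alpha,\beta$. Define the affine map $f_i:C_i\to Q$ accordingly:

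$$f_i(\varphi_{\pi_i}(\xi),\xi')=(\varphi_\alpha(\xi),\varphi_\beta(\xi'))\qquad\text{or}\qquad f_i(\varphi_{\pi_i}(\xi),\xi')=(\varphi_\alpha(\xi'),\varphi_\beta(\xi)).$$

It has rational coefficients. It maps the rectangle of a configuration onto the rectangle of the successor.

Each $\varphi_a$ is decreasing, so the parity of $n_i$ determines the sign of $\det Df_i$. Choose distinct $n_i\ge1$ such that all $f_i$ lie in $\mathcal A$. This gives one list of maps for $G_0$ and one for $G_1$. Finally, put $C_0=I_{\mathsf{halt}}\times[-1,1]$.

**Proposition 2 (The Two Strides)**

There are $\sigma,\delta_0,\kappa_1>0$ and strides $G_0,G_1$ with the properties below. Each stride has its own duration $T$, integer $j_*\ge1$, matrices $J_i$, and maps

$$\tilde f_i=\operatorname{diag}(1,B^{-2j_*})\,f_i,\qquad 1\le i\le N.$$

(a) If $|\chi|\le\delta_0$ and $\zeta\in C_i$ with $i\ge1$, the stride sends $(\chi,\sigma\zeta)$ to $(e^{TA_X}\chi,\ \sigma\tilde f_i(\zeta)+J_i\chi)$. Moreover,

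$$\|e^{TA_X}\|\cdot\|(D\tilde f_i)^{-1}\|<\tfrac12. \tag{13}$$

(b) If $|\chi|\le\delta_0$ and $\zeta\in C_0$, the stride sends $(\chi,\sigma\zeta)$ to a state with $\dot e_x\le-\kappa_1$.

(c) From any state with $\dot e_x\le-\kappa_1$, the stride at least doubles $-\dot e_x$.

(d) Part 3 of Theorem 1 holds.

**Proof**

Choose $r_1\in(0,r]$ so that $V$, followed by any number of copies of $W$, is clean on $r_1Q$. This is possible because $W$ acts near $0$ as a scalar contraction.

Let $f_0\in\mathcal A$ map $C_0$ onto $[-r/r_1,\ -r/(2r_1)]\times I_\circ$. The sets $C_0,\dots,C_N$ are separated by the first coordinate. Their images are separated by the second coordinate, because of the tags. For each of the two lists, Proposition 1 gives a regular word and a factor $\rho$.

Fix a rational $\sigma\in(0,r_0]$ so small that both words are clean on the sets $\sigma C_i$, and $\sigma\rho\le r_1$ for both factors.

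$1°$ *The mixed gaits.*

For a large integer $k$, common to both lists, perform these stages in order.

1. Apply the word. It sends $\sigma\zeta$ to $\sigma\rho f_i(\zeta)$.
2. Apply Lemma 4 with $s=\sigma\rho r/r_1$, $s'=r$ and a permitted value $\mu_1$. The image of $\sigma C_0$ now lies in $E$, and the other images lie in $r_1Q$.
3. Apply $V$, and then $k$ copies of $W$.
4. Apply a loop with matrix $\rho_VM_V^{-1}$, given by Lemma 3, where $M_V$ is the matrix of $V$.
5. Glide with $u=0$ and $g=k^{-4}$ for one full turn.
6. Rescale by Lemma 4, as specified below.

Consider the sets with $i\ge1$. After stage 3 they lie within $O(\rho_W^k)$ of the origin, so stage 4 is clean on them for large $k$.

In stage 5 the angular frequency is $\omega=(gK_2-g^2K_1^2/4)^{1/2}\sim\sqrt{K_2}\,k^{-2}$, and

$$e^{tA_g}=\exp(-gK_1t/2)\left(\cos(\omega t)\,I+\frac{\sin\omega t}{\omega}\left(A_g+\tfrac12gK_1I\right)\right).$$

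This matrix has norm $O(k^2)$. Since $k^2\rho_W^k\to0$, stage 5 is clean for large $k$. At $t=2\pi/\omega$ the matrix is a scalar that tends to $1$ as $k\to\infty$.

Stages 1–5 therefore send $\sigma\zeta$ to

$$s_k\operatorname{diag}(r_1,\ \sigma\rho\mu_1)\,f_i(\zeta),\qquad\text{where }s_k\sim\rho_V\rho_W^k.$$

In stage 6 take

$$s=r_1s_k,\qquad s'=\sigma,\qquad \mu=\frac{B^{-2j_*}}{s_k\rho\mu_1},$$

with the least $j_*\ge1$ that Lemma 4 permits. Both $j_*$ and the duration of this stage are $O(k)$. The whole mixed gait is clean on $\sigma C_i$ for $i\ge1$, and it sends $\sigma\zeta$ to $\sigma\tilde f_i(\zeta)$.

$2°$ *The choice of $k$.*

The total duration $T$ is of exact order $k^2$, because of stage 5. Thus $\|e^{TA_X}\|$ decays exponentially in $k^2$, while $\|(D\tilde f_i)^{-1}\|$ grows at most exponentially in $k$.

Let $\bar T$ be the larger of the two total durations plus $1$, and put $\kappa_1=\kappa_0+\bar T$. Fix $k$ so large that $1°$ applies, (13) holds, and

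$$(1+c)^{k-1}\kappa_0\ge3\kappa_1. \tag{14}$$

$3°$ *The strides.*

The shares in stage 1 are smooth functions of the parameters of a regular word. Hence the tuple on $\sigma C_1,\dots,\sigma C_N$ is a submersive function of the positive shares. Apply Lemma 5 to these sets with a small $\eta$. Together with (7), this gives (a) for a small $\delta_0$. It also gives (d).

For small $\eta$, both strides last at most $\bar T$. By Lemma 6 and part 2 of Lemma 5, the steps that replace one copy of $W$ decrease $\dot e_x$ by at least $c|Z|$ whenever $|Z|\ge\kappa_0$. In particular, once $-\dot e_x\ge\kappa_0$, each copy multiplies $-\dot e_x$ by at least $1+c$.

To prove (b), start in $\{0\}\times\sigma C_0$. By Lemmas 7 and 6, the mixed gait has $-\dot e_x\ge2\kappa_0$ after the first copy of $W$. For small $\eta$ and $\delta_0$, the stride has $-\dot e_x\ge\kappa_0$ at that point, for all initial $|\chi|\le\delta_0$. By (14), the remaining copies raise $-\dot e_x$ to at least $3\kappa_1$. By (5), at least $3\kappa_1-\bar T\ge\kappa_1$ remains at the end.

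To prove (c), start with $-\dot e_x=a\ge\kappa_1$. By (5), the copies of $W$ begin with

$$-\dot e_x\ge a-\bar T\ge a\kappa_0/\kappa_1\ge\kappa_0.$$

By (14), they end with $-\dot e_x\ge3a$. At the end of the stride, $-\dot e_x\ge3a-\bar T\ge2a$. ∎

**Main Proof**

The factor $\operatorname{diag}(1,B^{-2j_*})$ puts $2j_*$ fillers $\circ$ in front of the second string. So the maps $\tilde f_i$ carry out a rewriting of the kind described in Lemma 8.

Fix $n$ and follow this rewriting. Put $F_0(\xi,\xi')=(\varphi_\circ(\xi),\xi')$ and $F_{j+1}=\tilde f_iF_j$, where $\tilde f_i$ is the map applied to the $j$-th configuration. Then $F_j(Q)$ is the rectangle of that configuration, and $F_0(0)=0$.

Let $(\chi_j,z_j)$ be the state of the vehicle after $j$ copies of $G_0$ or $G_1$. Define $\zeta_j$ by $z_j=\sigma F_j(\zeta_j)$. As long as a rule applies, $\zeta_j\in Q$ and $|\chi_j|\le\delta_0$, Proposition 2(a) gives

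$$\chi_{j+1}=e^{TA_X}\chi_j,\qquad \zeta_{j+1}=\zeta_j+\sigma^{-1}(DF_{j+1})^{-1}J_i\chi_j .$$

By (13),

$$\|(DF_j)^{-1}\|\,|\chi_j|\le B\,2^{-j}|\chi_0|.$$

There are only finitely many $\tilde f_i$ and $J_i$, so $|\zeta_{j+1}-\zeta_j|\le C\,2^{-j}|\chi_0|$. Since $A_X$ is Hurwitz and $F_0$ is linear, we obtain

$$|\zeta_{j+1}|+|\chi_{j+1}|\le C'|Z(0)|,$$

with $C'$ independent of $j$ and $n$.

Choose $\delta$ small, independently of $n$. By induction, $|Z(0)|<\delta$ then implies $\zeta_j\in Q$ and $|\chi_j|\le\delta_0$ for the entire rewriting, including its last configuration if there is one. Let $\epsilon$ exceed the norm of every state reached during $G_0$ or $G_1$ from $\{|\chi|\le\delta_0\}\times\sigma Q$.

$1°$ $n\notin H$. The rewriting never ends, so $|Z(t)|<\epsilon$ for all $t\ge0$.

$2°$ $n\in H$. Some $z_j$ lies in $\sigma C_0$. By Proposition 2(b), the next stride gives $\dot e_x\le-\kappa_1$. By Proposition 2(c), every later stride at least doubles $-\dot e_x$. By (5), $-\dot e_x$ drops by at most $\bar T$ within a stride. Hence $\dot e_x$ and $e_x$ tend to $-\infty$ exponentially fast.

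Part 3 is Proposition 2(d). ∎

## 7. Conclusions and Discussions

Without clipping, the error obeys a stable linear equation for every gait. With clipping, the gait can program the error. This limits what any method of stability analysis can do for this vehicle.

**Inference 1 (Limits of Verification)**

Take the gains of [1], and let $H$ in Theorem 1 be undecidable.

1. No algorithm decides from $n$ whether $\Lambda_n$ is stable in the sense of (1). The same holds for boundedness of the single solution with zero initial error.
2. Consider any class of finitely described certificates that imply stability and can be checked by an algorithm. Infinitely many stable gaits $\Lambda_n$ have no certificate in that class.
3. Among the unstable gaits $\Lambda_n$, the first time at which the solution from zero reaches $|Z|=\epsilon$ has no computable upper bound in $n$.
4. For the single gait that repeats $G_1$, it is undecidable whether a given rational initial error $(e,\dot e)$ has a bounded solution.

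**Proof**

Part 1 is immediate from Theorem 1.

For part 2, the certified values of $n$ form a recursively enumerable subset of the complement of $H$. That complement is not recursively enumerable, so the difference is infinite.

For part 3, the error stays below $\epsilon$ until the machine halts, and each copy of $G_0$ or $G_1$ performs at most one machine step. A computable bound would therefore decide $H$.

For part 4, compute from $n$ a rational error with $\chi=0$ and with $z/\sigma$ inside the rectangle of $(\mathsf{in}\,1^n\bot,\ \bot)$. By Proposition 2 and the proof of Lemma 8, its solution is bounded exactly when $n\notin H$. ∎

Part 2 covers Lyapunov arguments of the type used in [1], whenever they are put in a machine-checkable form. Part 3 shows that no computable simulation horizon is sufficient.

The result has limits. The strides are shown to exist, and we give no estimate of their length or of their shortest step. Their durations must be exact. We do not claim that they are rational, or that the computation survives timing errors. The only robustness we prove is to the initial state, which may vary in a four-dimensional ball independent of $n$.

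The theorem does not exclude stability criteria for special families, such as the square waves of [1]. Since our system is periodically switched, it also does not settle the question about autonomous fields posed in [13].

Two questions remain. One is whether the postures $\pm\pi/3$ alone suffice. The other is whether stability is still undecidable when all step durations are rational.
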